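# Finite Termination and a Sharp Lower Bound for the Accelerated Overrelaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Accelerated Overrelaxation (AOR) method is known to terminate on consistently ordered matrices whose Jacobi eigenvalues are $\pm\mu$, $0<\mu<1$. We study how far this extends, for real parameters and real symmetric positive definite matrices with unit diagonal. Every spectrum of even size for which the products $\lambda_i\lambda_{N+1-i}$ of opposite eigenvalues are equal belongs to some matrix on which AOR terminates. Termination in four steps is possible for arbitrarily ill-conditioned matrices with arbitrarily dense spectra, whereas termination in three steps occurs, for nondiagonal matrices, only in the known case. For all spectra and all parameters, we bound the spectral radius from below in terms of the spread of these products. The bound is sharp up to an absolute constant for every even order $N\ge6$.

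**1. Introduction.** When Hadjidimos introduced the AOR method, he showed [6, Theorem 3] that its iteration matrix can be made nilpotent under the hypothesis

(H) *the matrix is consistently ordered and its Jacobi eigenvalues are $\pm\mu$ for a single $\mu\in(0,1)$.*

Avdelas and Hadjidimos [1] then found the optimum parameters for consistently ordered matrices with real Jacobi eigenvalues. In that class AOR improves on Successive Overrelaxation (SOR) only if the Jacobi spectrum has a gap around zero. For positive definite matrices, convergence and the choice of parameters were studied in [7] and [3]. The closest lower bounds known to us without consistent ordering concern SOR. They are the determinant bound of Kahan [9], the bounds of Varga [12] for nonnegative Jacobi matrices, and the worst-case examples of Oswald [10].

We show that the quantity which limits AOR on positive definite matrices is the spread of the products of opposite eigenvalues, and that no spectral gap is needed. Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the eigenvalues of the matrix after scaling to unit diagonal. Put

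$$(1.1)\qquad p_i=\lambda_i\lambda_{N+1-i},\qquad \chi_k=\frac{\text{geometric mean of the $k$ largest of }p_1,\dots,p_N}{\text{geometric mean of the $k$ smallest of }p_1,\dots,p_N}.$$

We call the spectrum *reciprocal* if all the $p_i$ are equal. For a nondiagonal consistently ordered matrix with Jacobi eigenvalues $\mu_i$ we have $p_i=1-\mu_i^2$, and reciprocity reduces to (H). In general it is far weaker; for instance, every geometric progression is reciprocal.

In Section 4 we construct a terminating matrix for every reciprocal spectrum of even size. We also show that four is the least number of steps in which a nondiagonal positive definite matrix violating (H) can terminate. In Section 5 we prove that the spectral radius $\rho$ of any convergent AOR method on a positive definite matrix satisfies

$$\frac{1+\rho}{1-\rho}\ \ge\ \Big(\frac{k}{eN}\Big)^4\chi_k^{1/2},\qquad k=1,\dots,N.$$

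For every even $N\ge6$ and every $\rho\in[0,1)$, we give an example in which the reverse inequality holds for all $k\le N/4$ when $1/e$ is replaced by $9$.

**2. The Terminating Parameters.** All matrices and parameters are real. Let $A=D-A_L-A_U$ be of order $N$, with $D$ diagonal and nonsingular and with $A_L$, $A_U$ strictly lower and upper triangular. Set $L=D^{-1}A_L$, $U=D^{-1}A_U$ and $B=L+U$. The AOR iteration matrix is

$$(2.1)\qquad L_{r,\omega}=I-\omega(I-rL)^{-1}(I-B),\qquad \omega\ne0,$$

and SOR is the case $\omega=r$. The method *terminates in $k$ steps* if $L_{r,\omega}^k=0$. As in [6], $A$ is *consistently ordered* if the characteristic polynomial of $\alpha L+\alpha^{-1}U$ does not depend on $\alpha\neq0$.

THEOREM 1. *If the AOR method terminates, then $\det(I-B)=\omega^{-N}$. If moreover $\omega\ne1$, then $N$ is even and $r(1+\omega)=2\omega$.*

*Proof.* The only eigenvalue of $(I-rL)^{-1}(I-B)$ is $1/\omega$, which gives the determinant. Let $\omega\neq1$. Then $r\ne0$, because $\operatorname{tr}(I-B)=N$. Kahan's identity $\det L_{r,r}=(1-r)^N$ becomes $(1-r/\omega)^N=(1-r)^N$. The two bases are real and different. Hence $N$ is even and $1-r/\omega=r-1$. ∎

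**3. Positive Definite Matrices.** From now on $A$ is symmetric positive definite. Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes (2.1) by a similarity, so we assume $D=I$ unless otherwise stated. Then $U=L^T$. As is customary in SOR theory, we introduce the skew-symmetric matrix $K=U-L$, so that $A+K=I-2L$. For $r\ne0$ we put

$$(3.1)\qquad \gamma=2/r-1,\qquad Z(\gamma)=A^{-1/2}(\gamma I+K)A^{-1/2}.$$

Since $I-rL=(r/2)(\gamma I+A+K)$, we have

$$(3.2)\qquad A^{1/2}L_{r,\omega}A^{-1/2}=I-\omega(1+\gamma)\,(I+Z(\gamma))^{-1},\qquad Z(-\gamma)=-Z(\gamma)^T.$$

We shall need three lemmas.

LEMMA 1. *Let $A_0$ be symmetric positive definite, $K_0$ skew-symmetric and $A_0+K_0-I$ nilpotent. Then there is an orthogonal $Q$ such that $A=Q^TA_0Q$ has unit diagonal and its matrix $K$ equals $Q^TK_0Q$.*

*Proof.* By the real Schur theorem, choose $Q$ so that $Q^T(A_0+K_0-I)Q$ is strictly lower triangular, and call this matrix $-2L$. Its symmetric and skew-symmetric parts give $Q^TA_0Q=I-L-L^T$ and $Q^TK_0Q=L^T-L$. ∎

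LEMMA 2. *Let $0\le\rho<1$. For a given $r\neq0$, there is an $\omega$ with $\rho(L_{r,\omega})\le\rho$ if and only if, for some real $c\ne0$,*

$$(3.3)\qquad |1+\zeta-c|\le\rho|c|\quad\text{for every eigenvalue }\zeta\text{ of }Z(\gamma).$$

*If $\rho(L_{r,\omega})\le\rho$ holds for some pair $(r,\omega)$, then it holds for a pair with $0\le r\le2$.*

*Proof.* For real $\theta\neq0$, the inequality $|1-\theta/w|\le\rho$ is equivalent to $|w-c|\le\rho|c|$ with $c=\theta/(1-\rho^2)$. The first assertion therefore follows from (3.2).

If $r\notin[0,2]$, then $\gamma<0$. By (3.2) and (3.3), the eigenvalues $\zeta$ of $Z(|\gamma|)$ satisfy $|1-\zeta-c|\le\rho|c|$. They have positive real parts, because $Z(|\gamma|)$ has a positive definite symmetric part. If $c\ge1$, then $|1+\zeta-c|\le|1-\zeta-c|\le\rho c$. If $c<1$, then $|1+\zeta-(2-c)|\le\rho|c|\le\rho(2-c)$. In both cases (3.3) holds for $|\gamma|$, which corresponds to the parameter $2/(1+|\gamma|)\in(0,2)$. ∎

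LEMMA 3. *Let $A\ne I$ and $g=(\det A)^{1/N}$, and define $T$ by $gZ(g)=I-2T$. Then $0<g<1$, and the AOR method terminates in $k$ steps if and only if $T^k=0$ and*

$$(3.4)\qquad (r,\omega)=\Big(\frac2{1+g},\ \frac1g\Big)\quad\text{or}\quad\Big(\frac2{1-g},\ -\frac1g\Big).$$

*In that case $\operatorname{tr}A^{-1}=N/g^2$.*

*Proof.* Since $\operatorname{tr}A=N$, the inequality of the means gives $g<1$. By Theorem 1, termination forces (3.4), that is, $\gamma=1/\omega=\pm g$. For these pairs the first matrix in (3.2) equals

$$(Z(\gamma)-\gamma^{-1}I)(I+Z(\gamma))^{-1}.$$

The factors commute, and the first is $-2T/g$ for $\gamma=g$ and $2T^T/g$ for $\gamma=-g$. This proves the equivalence. The last assertion is the equation $\operatorname{tr}T=0$. ∎

With $\mu^2=1-g^2$, the pairs (3.4) are exactly those of [6, Theorem 3]. Thus the formulas for the parameters cannot be generalized, although the class of matrices can.

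**4. Reciprocal Spectra.** We first give the construction, and then show that four steps cannot be reduced to three.

THEOREM 2. *Let $N=2m$, and let $\lambda_1\ge\dots\ge\lambda_N>0$ have sum $N$ and satisfy $\lambda_i\lambda_{N+1-i}=g^2$ for all $i$, where $g>0$. Then these numbers are the eigenvalues of a symmetric matrix with unit diagonal on which the AOR method terminates.*

*Proof.* If $g=1$, take $A=I$. Otherwise $g<1$. The numbers

$$\sigma_i=\lambda_i+\lambda_{N+1-i}-2g,\qquad i=1,\dots,m,$$

are nonnegative and have mean $2(1-g)$. Every real symmetric matrix is orthogonally similar to one with constant diagonal [8]. We may therefore choose a symmetric $S$ of order $m$ with eigenvalues $\sigma_i$ and all diagonal elements $2(1-g)$. Let $Y$ be the skew-symmetric matrix for which

$$S+Y=2(1-g)I+R,\qquad R\text{ strictly lower triangular}.$$

The symmetric matrices $E=(gS)^{1/2}$ and $F=(gS+(1-g)^2I)^{1/2}$ commute. Set

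$$(4.1)\qquad A_0=\begin{bmatrix}gI+S&E\\E&gI\end{bmatrix},\qquad K_0=\begin{bmatrix}Y&F\\-F&0\end{bmatrix}.$$

Diagonalizing $S$ splits $A_0$ into blocks of order two with traces $2g+\sigma_i$ and determinant $g^2$. So $A_0$ has the prescribed eigenvalues.

For scalars $x,y$ and $u=gx+y$,

$$xA_0+yI+K_0=\begin{bmatrix}uI+xS+Y&xE+F\\xE-F&uI\end{bmatrix}.$$

If $u\ne0$, the Schur complement of the last block is $P/u$, where

$$P=\big(u^2+(1-g)^2\big)I+u(xS+Y)+g(1-x^2)S,$$

and the determinant of the whole matrix is $\det P$. The identity $g(1-x^2)=u(1-x)$ holds both when $x=1$ and when $y=g$. In both cases, therefore,

$$(4.2)\qquad P=(u+1-g)^2I+uR.$$

For $x=1$ this gives $\det(A_0+K_0+yI)=(y+1)^N$. Hence Lemma 1 applies and yields a matrix $A$ with unit diagonal and the required spectrum. For $y=g$ it gives $\det(xA_0+gI+K_0)=(gx+1)^N$. Hence the only eigenvalue of $Z(g)$ is $1/g$, and Lemma 3 completes the proof. ∎

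COROLLARY. *Let $\kappa>1$ and let $\Sigma$ be any finite subset of $[1,\kappa]$. There is a positive definite matrix with unit diagonal and condition number $\kappa$, whose spectrum contains a positive multiple of $\Sigma$, on which AOR terminates in four steps while every SOR method has spectral radius at least $1-8\kappa^{-1/2}$.*

*Proof.* Put $g=4/(\kappa^{1/2}+\kappa^{-1/2}+2)$. Adjoin $1$ and $\kappa$ to $\Sigma$ and multiply the set by $g\kappa^{-1/2}$. A positive number $\lambda$ lies in $[g\kappa^{-1/2},g\kappa^{1/2}]$ exactly when $\sigma=\lambda+g^2/\lambda-2g$ lies in $[0,4(1-g)]$.

For each $\lambda$ in the scaled set, form the symmetric matrix of order two with diagonal elements $2(1-g)$ and off-diagonal elements $\sigma-2(1-g)$. Its eigenvalues are $\sigma$ and $4(1-g)-\sigma$. Take the direct sum of these matrices as $S$ in (4.1). The resulting $A$ has the stated spectral properties, and $R^2=0$. For $y=g$, (4.2) gives

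$$P^{-1}=(gx+1)^{-2}I-u(gx+1)^{-4}R.$$

At $x=-1/g$ we have $u=g-1\ne0$. By block inversion, the pole of $(xI+Z(g))^{-1}$ at this point has order at most four. Hence $T^4=0$.

Now let $\rho=\rho(L_{r,r})<1$. Kahan's identity gives $\rho\ge|r-1|$, so that $\gamma>0$ and $(1+\rho)/(1-\rho)\ge1/\gamma$. By (3.2), the eigenvalues of $Z(\gamma)$ are $(1+\eta)/(1-\eta)$, where $\eta$ runs over those of $L_{r,r}$. By Lemma 3 their mean is $\gamma/g^2$. Thus

$$\frac{1+\rho}{1-\rho}\ge\max\Big(\frac1\gamma,\frac{\gamma}{g^2}\Big)\ge\frac1g,$$

and $\rho\ge(1-g)/(1+g)\ge1-8\kappa^{-1/2}$. ∎

*Note.* Given $n$, let $\Sigma$ consist of the $n+1$ extremal points of the Chebyshev polynomial of degree $n$ for $[1,\kappa]$. By the alternation argument, every real polynomial $q$ of degree at most $n$ with $q(0)=1$ then satisfies

$$\rho(q(A))\ge\Big(\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1}\Big)^n.$$

By [5], the same lower bound holds for the relative energy error of $n$ conjugate gradient steps from a suitable initial vector. On the same matrix, four AOR steps give the exact solution.

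THEOREM 3. *Let $A\ne I$ be positive definite with unit diagonal, and let the AOR method terminate. Assume one of the following:*

*(a) it terminates in three steps;*

*(b) $L^3=0$;*

*(c) $A$ is an $L$-matrix, that is, $L\ge0$ elementwise.*

*Then (H) holds with $\mu^2=1-g^2$, and the method terminates in two steps.*

*Proof.* Assume first (b) or (c), and put $t_j=\operatorname{tr}(L^jU)$. By Lemma 3 both pairs (3.4) give termination. For each of them $(I-rL)^{-1}(I-L-U)$ has the single eigenvalue $\gamma=\pm g$. Taking traces gives $N-\sum_{j\ge1}r^jt_j=N\gamma$, or

$$\sum_{j\ge1}r^{j-1}t_j=N(1-\gamma^2)/2=N\mu^2/2.$$

This holds for two different positive values of $r$. Under (b) we have $t_j=0$ for $j\ge3$, and under (c) all $t_j\ge0$. In either case it follows that $t_1=N\mu^2/2$ and $t_j=0$ for $j\ge2$. Together with Lemma 3 this gives

$$\operatorname{tr}B=0,\quad \operatorname{tr}B^2=2t_1=N\mu^2,\quad \operatorname{tr}B^3=6t_2=0,\quad \operatorname{tr}(I-B)^{-1}=\frac N{1-\mu^2}.$$

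Thus $N^{-1}\operatorname{tr}f(B)=\frac12(f(\mu)+f(-\mu))$ for every $f$ in the span of $1,x,x^2,x^3$ and $(1-x)^{-1}$. This span contains $f(x)=(x^2-\mu^2)^2/(1-x)$, which is nonnegative on the spectrum of $B$ and vanishes at $\pm\mu$. Since $B$ is symmetric, we conclude that $B^2=\mu^2I$. Then

$$0=\operatorname{tr}(L^2B^2)=2t_3+\operatorname{tr}\big(L^2(L^2)^T\big),$$

so $L^2=0$ and $LU+UL=\mu^2I$. Consequently $\alpha L+\alpha^{-1}U$ has square $\mu^2I$ and trace zero for every $\alpha\neq0$. This proves (H).

The matrices $B$, $K$ and $BK$ now anticommute in pairs, and their squares are $\mu^2I$, $-\mu^2I$ and $\mu^4I$. Since $A^{-1}=g^{-2}(I+B)$, the matrix $-2T$ is similar to

$$gA^{-1}(gI+K)-I=g^{-1}(gB+K+BK).$$

Its square is $g^{-2}(g^2\mu^2-\mu^2+\mu^4)I=0$. Hence $T^2=0$.

Finally assume (a), so that $T^3=0$. Put $A'=g^2A^{-1}$ and $K'=gA^{-1/2}KA^{-1/2}$. Then $\det A'=g^N$ and

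$$A'+K'=I-2T,\qquad gA'^{-1/2}(gI+K')A'^{-1/2}=A+K=I-2L.$$

By Lemmas 1 and 3, $A'$ is orthogonally similar to a terminating matrix for which $L$ and $T$ have exchanged roles. That matrix satisfies (b), so the preceding paragraph gives $L^2=0$. Hence $A$ itself satisfies (b). ∎

*Numerical Example.* Consider $Ax=b$ with

$$A=\begin{bmatrix}1&-2&4&-2\\-2&9&-8&0\\4&-8&18&-8\\-2&0&-8&9\end{bmatrix},\qquad b=\begin{bmatrix}1\\-1\\6\\-1\end{bmatrix}.$$

The eigenvalues of $D^{-1}A$ are $1$, $1/9$ and $(13\pm4\sqrt{10})/9$. They form a reciprocal spectrum with $g=1/3$. The matrix is not consistently ordered, zero is a Jacobi eigenvalue, and the Jacobi method diverges. With $(r,\omega)=(3/2,3)$ and $x^{(0)}=0$, the AOR iterates are

$$x^{(1)}=\big[3,\ \tfrac23,\ \tfrac49,\ \tfrac{34}{27}\big]^T,\qquad x^{(2)}=\big[\tfrac{29}9,\ \tfrac{43}{27},\ \tfrac{11}9,\ \tfrac{13}9\big]^T,$$

$$x^{(3)}=\big[\tfrac19,\ \tfrac{23}{27},\ 1,\ \tfrac{23}{27}\big]^T,\qquad x^{(4)}=[1,\ 1,\ 1,\ 1]^T.$$

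The last of these is the exact solution.

**5. Arbitrary Spectra.** Let $s_1(X)\ge\dots\ge s_N(X)$ denote the singular values of $X$, and put $\pi_k(X)=s_1(X)\cdots s_k(X)$. We again begin with three lemmas, of which the last two are classical.

LEMMA 4. *If $X+X^T$ is positive definite, then $\pi_k(X)\le(eN\rho(X)/k)^k$.*

*Proof.* For $t>0$, the difference $(I+tX)^T(I+tX)-(I+t^2X^TX)$ is positive definite. Therefore

$$t^k\pi_k(X)\le\det(I+t^2X^TX)^{1/2}\le|\det(I+tX)|\le e^{tN\rho(X)}.$$

Take $t=k/(N\rho(X))$. ∎

LEMMA 5. *If $\Gamma\subset\{1,\dots,N\}$ has $k$ elements, then $\prod_{i\in\Gamma}s_i(XW)$ and $\prod_{i\in\Gamma}s_i(WX)$ are both at most $\pi_k(X)\prod_{i\in\Gamma}s_i(W)$.*

*Proof.* This is the Gelfand–Naimark inequality; see [2, Section III.4]. ∎

LEMMA 6. *Let $h$ be a real monic polynomial of degree $2m$ with all its zeros in the open left half-plane. Then its odd part is $\delta x\prod_{j=1}^{m-1}(x^2+\tau_j^2)$, where $\delta>0$ and $0<\tau_1<\dots<\tau_{m-1}$, and*

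$$(5.1)\qquad \frac{h(x)}{x\prod_j(x^2+\tau_j^2)}=x+\delta+\frac{d_0^2}{x}+\sum_{j=1}^{m-1}\frac{d_j^2\,x}{x^2+\tau_j^2}$$

*with all $d_j>0$. The numbers $\delta,\tau_j,d_j$ depend continuously on $h$.*

*Proof.* By the Hermite–Biehler theorem [4, Chapter XV], the zeros of the even and odd parts of $h$ are simple, lie on the imaginary axis and interlace. Interlacing makes the coefficients of the partial fractions in (5.1) positive, and simplicity gives continuity. ∎

THEOREM 4. *If $A$ is symmetric positive definite and $\rho=\rho(L_{r,\omega})<1$ for some real $r$ and $\omega$, then*

$$(5.2)\qquad \frac{1+\rho}{1-\rho}\ge\Big(\frac k{eN}\Big)^4\chi_k^{1/2},\qquad k=1,\dots,N.$$

*Proof.* By Lemma 2 we may pass to a pair with $0\le r\le2$ and $\rho(L_{r,\omega})\le\rho$. The matrix $M=I-rL$ then has the positive definite symmetric part $(1-r/2)I+(r/2)A$. Hence $M^{-1}$, $V=A^{1/2}M^{-1}A^{1/2}$ and $V^{-1}$ also have positive definite symmetric parts. Since $M$ is unit triangular and $I-\omega V$ is similar to $L_{r,\omega}$,

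$$\rho(M)=\rho(M^{-1})=1,\qquad \rho(V)\le\frac{1+\rho}{|\omega|},\qquad \rho(V^{-1})\le\frac{|\omega|}{1-\rho}.$$

Apply Lemmas 4 and 5 to the identities

$$A^{1/2}=VA^{-1/2}M,\qquad A^{-1/2}=V^{-1}A^{1/2}M^{-1},$$

noting that $s_i(A^{1/2})/s_i(A^{-1/2})=p_i^{1/2}$. For any two sets $\Gamma,\Gamma'$ of $k$ indices we obtain

$$\prod_{i\in\Gamma}p_i^{1/2}\le\Big[\Big(\frac{eN}k\Big)^2\frac{1+\rho}{|\omega|}\Big]^k,\qquad \prod_{i\in\Gamma'}p_i^{-1/2}\le\Big[\Big(\frac{eN}k\Big)^2\frac{|\omega|}{1-\rho}\Big]^k.$$

Let $\Gamma$ index the $k$ largest and $\Gamma'$ the $k$ smallest of the $p_i$. Multiplying and taking $k$th roots gives (5.2). ∎

The right side of (5.2) does not depend on the ordering of the unknowns. When $k$ is a fixed fraction of $N$, its constant does not depend on $N$ either. The next theorem shows that the powers of $\chi_k$ and of $k/N$ are both correct.

THEOREM 5. *Let $N=2m\ge6$ and $0\le\rho<1$. There are a symmetric positive definite matrix of order $N$ and real parameters such that $\rho(L_{r,\omega})\le\rho$ and*

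$$(5.3)\qquad \frac{1+\rho}{1-\rho}\le\Big(\frac{9k}N\Big)^4\chi_k^{1/2}\qquad\text{for all }1\le k\le N/4.$$

*Proof.* We perturb the matrix $J$ whose elements are all equal to one. (Other perturbations of $J$ serve as slow examples for the Gauss–Seidel method in [11].)

*Step 1: a basis.* Let $K_J$ have elements $\operatorname{sign}(i-j)$. This is the matrix $A_U-A_L$ belonging to $J$. If $\theta^N=1$, $\theta\ne1$ and $\varphi=(1,\theta,\dots,\theta^{N-1})^T$, summing a geometric series gives

$$K_J\varphi=\frac{\theta+1}{\theta-1}\,\varphi-\frac2{\theta-1}(1,\dots,1)^T.$$

Let $u_0=N^{-1/2}(1,\dots,1)^T$ and $u_m=N^{-1/2}(1,-1,\dots,1,-1)^T$. For $1\le j\le m-1$, define real vectors $u_j,v_j$ by $u_j+iv_j=(2/N)^{1/2}\varphi$ with $\theta=e^{2\pi ij/N}$. Sums over $j$ below run over this range. These $N$ vectors form an orthonormal basis. With $c_j=\cot(\pi j/N)$,

$$(5.4)\qquad K_Ju_m=u_0,\qquad K_Ju_j\equiv c_jv_j,\qquad K_Jv_j\equiv-c_ju_j,$$

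where $\equiv$ denotes equality up to a multiple of $u_0$.

*Step 2: a family of matrices.* Put

$$a=\Big(\frac{1+\rho}{1-\rho}\Big)^{1/2},\qquad h_0(x)=(x+a)^m(x+1/a)^m.$$

Let $\mathcal B$ be a closed ball about $h_0$ in the space of real monic polynomials of degree $N$, so small that Lemma 6 applies throughout it. For $h\in\mathcal B$ set $q_j=c_j/\tau_j$. Fix a number $t$ greater than all the ratios $q_i/q_j$ on $\mathcal B$, and put $\alpha_j=q_jt^j$ and $\beta_j=q_jt^{-j}$.

For $\varepsilon>0$, let $\Delta$ be the symmetric matrix with eigenvalues

$$N,\qquad \varepsilon\alpha_j,\qquad \varepsilon\beta_j,\qquad \varepsilon^2/(Nd_0^2)$$

on $u_0,u_j,v_j,u_m$, respectively. Define

$$y=\sum_j\frac{d_j(\beta_j/N)^{1/2}}{c_jd_0}\,u_j,\qquad H=I+\varepsilon^{1/2}yu_m^T,\qquad A=H^{-T}\Delta H^{-1},\qquad \gamma=\frac{\varepsilon\delta}{Nd_0^2}.$$

All estimates below are uniform on $\mathcal B$ as $\varepsilon\to0$. The matrix $A$ is positive definite. Since $H^{-T}u_0=u_0$, we have $A=J+O(\varepsilon)$. Hence its diagonal is $D=I+O(\varepsilon)$, and $\tilde K=A_U-A_L$ equals $K_J+O(\varepsilon)$. The matrix $\varepsilon Z(\gamma)$ belonging to $D^{-1/2}AD^{-1/2}$ is similar to $\varepsilon A^{-1}(\gamma D+\tilde K)$, and therefore to

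$$W_\varepsilon=\varepsilon\Delta^{-1/2}H^T(\gamma D+\tilde K)H\Delta^{-1/2}.$$

*Step 3: the limit.* In the basis of Step 1, the map $X\mapsto\varepsilon\Delta^{-1/2}X\Delta^{-1/2}$ multiplies the $(u_m,u_m)$ element by $Nd_0^2/\varepsilon$ and every other element by $O(\varepsilon^{-1/2})$. Since $\gamma H^TDH=\gamma I+O(\varepsilon^{3/2})$, the symmetric part of $W_\varepsilon$ tends to $\delta u_mu_m^T$.

The skew-symmetric part has zero diagonal, so $\tilde K$ may be replaced by $K_J$ in computing its limit. The matrix $H$ fixes every basis vector except $u_m$, which it sends to $u_m+\varepsilon^{1/2}y$. By (5.4), the $(v_j,u_j)$, $(u_0,u_m)$ and $(v_j,u_m)$ elements tend to $\tau_j$, $d_0$ and $d_j$, respectively. The elements joining $u_0$ to $u_j$ or $v_j$ are $O(\varepsilon^{1/2})$. Apart from those determined by skew-symmetry, all others vanish. Thus

$$W_\varepsilon\to W=\delta u_mu_m^T+\sum_j\tau_j(v_ju_j^T-u_jv_j^T)+wu_m^T-u_mw^T,\qquad w=d_0u_0+\sum_jd_jv_j.$$

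Taking the Schur complement in the $(u_m,u_m)$ position and using (5.1), we find $\det(xI+W)=h(x)$.

*Step 4: exact eigenvalues.* Write $\Phi_\varepsilon(h)=\det(xI+W_\varepsilon)$. The map $\Phi_\varepsilon$ is continuous and tends uniformly to the identity on $\mathcal B$. For small $\varepsilon$, the map $h\mapsto h_0+h-\Phi_\varepsilon(h)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $h_\varepsilon$. Then $\Phi_\varepsilon(h_\varepsilon)=h_0$ and $h_\varepsilon\to h_0$.

Take the matrix $A$ belonging to $h_\varepsilon$. The only eigenvalues of $Z(\gamma)$ are $a/\varepsilon$ and $1/(a\varepsilon)$. Since $(a-1/a)/(a+1/a)=\rho$, condition (3.3) holds with $c=1+(a+1/a)/(2\varepsilon)$. Hence $\rho(L_{r,\omega})\le\rho$ for $r=2/(1+\gamma)$ and a suitable $\omega$.

*Step 5: the products $p_i$.* The matrix $D^{-1/2}AD^{-1/2}$ is obtained from $\Delta$ by a congruence with a matrix $I+O(\varepsilon^{1/2})$. By the minimax principle, its ordered eigenvalues are those of $\Delta$ multiplied by factors $1+o(1)$. By the choice of $t$, for small $\varepsilon$,

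$$N>\varepsilon\alpha_{m-1}>\dots>\varepsilon\alpha_1>\varepsilon\beta_1>\dots>\varepsilon\beta_{m-1}>\varepsilon^2/(Nd_0^2).$$

Consequently, for each $j$, two of the numbers $p_i^{1/2}/\varepsilon$ tend to $q_j$, now evaluated at $h_0$.

The $\tau_j$ of $h_0$ are the positive $\tau$ for which $h_0(i\tau)=(1-\tau^2+i\tau(a+1/a))^m$ is real. Thus

$$1/\tau_j-\tau_j=(a+1/a)\cot(\pi j/m).$$

In particular $\tau_{m-j}=1/\tau_j$. Since also $c_{m-j}=1/c_j$, we have $q_{m-j}=1/q_j$. Using $\cot x\ge1/(2x)$ for $0<x\le\pi/3$, we get

$$q_j\ge a\cot\frac{\pi j}m\,\cot\frac{\pi j}N\ge\frac{aN^2}{8\pi^2j^2}\qquad(1\le j\le m/3).$$

If $1\le k\le N/4$ and $m\ge3$, then $\lceil k/2\rceil\le\min(k,m/3)$. So at least $k$ of the numbers $p_i^{1/2}/\varepsilon$ have limits not less than $aN^2/(8\pi^2k^2)$, and at least $k$ have limits not greater than its reciprocal. Therefore

$$\liminf_{\varepsilon\to0}\chi_k^{1/2}\ge\frac{a^2}{64\pi^4}\Big(\frac Nk\Big)^4.$$

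Since $64\pi^4<9^4$, (5.3) holds for all sufficiently small $\varepsilon$. ∎

**6. Final Remarks.** For positive definite matrices of even order, a reciprocal spectrum is sufficient for the existence of a terminating matrix. Approximate reciprocity, in the form $\chi_k\le(eN/k)^8$, is necessary whatever the condition number. Theorem 5 with $\rho=0$ shows that a deviation of this order does occur, so that exact reciprocity is not necessary for even $N\ge10$. An exact description of the terminating spectra remains open.

Theorems 2 and 5 are existence statements about specially constructed matrices, and they do not make AOR fast on a given system. Theorem 4, on the other hand, applies to every symmetric positive definite system, in every ordering and for every real choice of the two parameters.
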